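# MOSAIC: Asymptotically Exact Beam Shaping for Quantized RIS through Spectral Tiling

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconfigurable intelligent surface (RIS) with one or two phase bits per element cannot radiate an arbitrary beam. Quantizing a continuous-phase design can leave ripple and holes in which a mobile robot loses its link. This paper determines which beams a large quantized RIS can radiate. We consider the ideal far-field array model, any even number of equally spaced phases, and a continuous target power pattern that stays fixed as the array grows. We prove that single codewords approach the target uniformly over all directions *if and only if* it is the spectral density of a stationary random field over the phase alphabet. The proof is a construction, MOSAIC, that works for linear and planar arrays. The special case of a linear 1-bit array and a constant target is the recent theorem that ultraflat Littlewood polynomials exist.

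Two consequences follow. Under a strictly feasible interference cap, one fixed codeword asymptotically matches the worst-direction mean gain of the best randomized beam policy. Without a cap, a 2-bit RIS covers every compact zone of positive measure with asymptotic worst-direction efficiency at least $8/\pi^2$, and this constant is optimal. We give no bound on the array size required.

**CCS Concepts:** • Networks → Wireless access networks; • Mathematics of computing → Stochastic processes.

**Keywords:** reconfigurable intelligent surfaces, codebook design, phase quantization, flat polynomials, discrepancy

## 1 Introduction

An RIS can serve mobile robots without channel estimation. It stores a codebook of phase configurations, and a learning algorithm chooses among them from received power alone. REMARKABLE [1] demonstrated this architecture with 2-bit hardware.

Such a learner can be no better than its codebook. In [1], a codeword is obtained by assigning phases to samples of a desired pattern, tuning those phases by gradient descent, and quantizing the resulting weights. The generated pattern differs from the desired one. We determine, for large surfaces, when the hardware forces such a difference and when a better codeword removes it.

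### 1.1 Codebook Design Challenges

• **Problem 1 (*feasibility*):** Quantization sends power into unwanted directions. A designer needs to know which patterns are possible at all.

• **Problem 2 (*holes*):** Delivering the right total power to every sector is not enough. A moving robot passes through individual directions, so the pattern must be right at each of them.

• **Problem 3 (*interference*):** The formulations of [1, 2] allow randomized policies and limit interference in expectation. A single codeword would respect the limit in every slot, but it might deliver less gain.

### 1.2 Proposed Approach

MOSAIC treats the harmonics created by quantization as useful beams.

1) We divide the aperture into tiles, each carrying a nearly quantized chirp. Every harmonic of a tile lights a small cube of directions, which we call a *spot*. We make the spots disjoint and give them the desired brightness.

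2) We place the tiles so that the phases of all spots extend to one smooth wavefront. We then fill the gaps between spots by a small change of the weights, and round the weights to the alphabet.

### 1.3 Summary of Contributions

All results concern the model of Sec. 4, with targets and zones fixed as the array grows.

(1) We prove that a continuous pattern can be synthesized uniformly exactly when it is the spectral density of a stationary field over the phase alphabet (Theorem 1).

(2) We show that randomization has no asymptotic advantage in zone coverage under a strictly feasible interference cap (Corollary 1).

(3) We find the exact worst-case quantization loss for hole-free coverage without an interference cap (Corollary 2).

(4) We characterize the continuous targets for which the phase-sampling formulation of [1] has asymptotically exact quantized solutions (Corollary 3).

## 2 Related Work

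• **RIS Pattern Synthesis:** Existing designs use phase sampling [1, 3], analytical wide-beam profiles [4], broad-beam codes [5, 7], and max-min optimization over discrete phases [6]. The harmonics of a phase quantizer are classical [8], as is the role of phase vortices in two-dimensional speckle [9]. The correlations of binary random fields are studied in the theory of random media [10]. To our knowledge, the patterns that single quantized codewords can approach uniformly have not been characterized.

• **Flat Polynomials:** For linear arrays and a constant target, Kahane [11] obtained vanishing ripple with continuous phases. Beck [12] obtained bounded ripple with 400 phases, and Balister et al. [13] with two. In 2026, OpenAI obtained an asymptotically optimal peak [14] and then vanishing ripple [15] with two phases. Products of these sequences also settle the constant target for planar arrays.

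The preprints [14, 15] are the closest work, and we build on their strategy. We credit to them the following ideas, which we reprove in the forms we need:

- sampling a bounded auxiliary polynomial along quadratic phases;
- the recursion in Lemma 4 and the coefficient spreading in Lemma 5;
- packing harmonics into disjoint bands;
- rounding with an error controlled by the missing energy.

The rounding rests on [16, 17], and our packing is a continuous version of Rödl's nibble [18].

Our additions handle general targets and planar arrays. They are a seed for an arbitrary stationary field, equalization to a direction-dependent brightness, a packing compatible with a global wavefront, and hole filling in any dimension.

## 3 Motivation for Designing MOSAIC

• **Setup:** Draw every 2-bit phase independently and uniformly. The mean normalized power is then exactly 1 in every direction.

• **Observation:** By the central limit theorem, the power in a given direction is asymptotically exponential. About 9.5% of directions lie more than 10 dB below the mean, and enlarging the surface does not help. Sampling a field with the right spectrum therefore does not solve Problem 2.

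Planar arrays have a further difficulty. Two adjacent spots lit from distant tiles have different phase slopes. Their relative phase generally winds many times along the common edge, which produces zeros. Sec. 5.4 avoids this by making the position of the tile that lights a direction approximately a gradient field.

## 4 MOSAIC Model

### 4.1 System Model

Write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi it}$ and $[N]=\{0,\dots,N-1\}$. Tori carry Haar probability measure. Fix a dimension $d\ge1$ and an even number $q\ge2$. Let
$$\mathcal A=\{e(k/q):k\in[q]\},\qquad \mathcal D=\operatorname{conv}\mathcal A .$$
The set $\mathcal D$ contains $[-1,1]$ and is closed under multiplication.

A *codeword* is an array $x\in\mathcal A^{[N]^d}$. The *pattern* of any array on $[N]^d$ is
$$P_x(\theta)=N^{-d}\Big|\sum_n x_ne(-n\cdot\theta)\Big|^2,\qquad\theta\in\mathbb T^d. \tag{1}$$
For $d=2$ and $q=4$, this is the normalized far-field model of [1, Eq. (1)], with identical uncoupled elements and $\theta=(u_i-u_r,v_i-v_r)/2\pi$. Every codeword has $\int P_x=1$.

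A *policy* $\pi$ is a distribution on codewords of one size. Its mean pattern is $\bar P_\pi=\mathbb E_\pi P_x$.

### 4.2 Problem Formulation

A continuous $W\ge0$ is *synthesizable* if there are codewords $x_N\in\mathcal A^{[N]^d}$, one for each $N$, with $\|P_{x_N}-W\|_\infty\to0$. We seek all such $W$.

A stationary random field $X\in\mathcal A^{\mathbb Z^d}$ has a spectral measure $\mu$, defined by
$$\mathbb E[X_h\overline{X_0}]=\int e(h\cdot\theta)\,d\mu(\theta).$$
Let $\mathcal M_q$ be the set of these measures. It is convex and weakly closed, because the set of stationary laws is convex and compact. Let $\mathcal W_q$ be the set of continuous $W$ with $W\,d\theta\in\mathcal M_q$.

## 5 MOSAIC Codeword Design

### 5.1 Base Tools

**Lemma 1** (Spencer [16]; see also [13, Cor. 4.2]). *Let a complex matrix $B$ have at most $m$ rows, at most $n\le m$ columns, and entries of modulus at most 1. Some sign vector $\xi$ satisfies $\|B\xi\|_\infty\le C(mn)^{1/4}$, with $C$ absolute.*

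This is a weakened form of the usual bound $C\sqrt{n\log(2m/n)}$, applied to real and imaginary parts.

A *window* is an even smooth function $\zeta:\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$. Put
$$\mathrm{Fr}(\mu,k)=\int\zeta(t)\,e(\mu t^2/2-kt)\,dt.$$

**Lemma 2** (chirps). *For real $k$ and $|\mu|\ge1$, with constants depending only on $\zeta$,*
$$\mathrm{Fr}(\mu,k)=|\mu|^{-1/2}e\Big(\frac{\operatorname{sgn}\mu}{8}-\frac{k^2}{2\mu}\Big)\big(\zeta(k/\mu)+O(|\mu|^{-1})\big).$$
*If $|k|\ge|\mu|/2$, then $\mathrm{Fr}(\mu,k)=O(k^{-2})$.*

*Proof.* Complete the square and apply the Fresnel formula. The last factor becomes $\int\hat\zeta(s)e(sk/\mu)e(-s^2/2\mu)\,ds$, which is within $\pi|\mu|^{-1}\int s^2|\hat\zeta|$ of $\zeta(k/\mu)$. If $|k|\ge|\mu|/2$, then $|\mu t-k|\ge c|k|$ on the support of $\zeta$. Two integrations by parts give the second bound. ∎

**Lemma 3** (quantization). *Let $y\in\mathcal D^{[N]^d}$ and $\Delta=1-\int P_y$. Some codeword $x$ satisfies $\|\sqrt{P_x}-\sqrt{P_y}\|_\infty\le C_{d,q}\Delta^{1/4}$.*

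*Proof.* Write $y_n=\sum_{a\in\mathcal A}w_{n,a}a$ as a convex combination. Fix a letter $a_n$ of largest weight and call the others minor. We have
$$1-|y_n|^2=\tfrac12\sum_{a,a'}w_{n,a}w_{n,a'}|a-a'|^2\ge c_q(1-w_{n,a_n}).$$
By Parseval's identity, the total minor weight is at most $C\Delta N^d$. We may assume that all weights are dyadic: round the minor weights down, give the remainder to $a_n$, and pass to a limit over the finitely many codewords.

Suppose all weights are multiples of $2^{-k}$, with $k\ge1$. At each site an even number of them are odd multiples, and we pair these. Within each pair we move weight $2^{-k}$ in a direction chosen by a sign. All weights become nonnegative multiples of $2^{1-k}$. Each pair contains a minor letter, so there are at most $\min(q,C2^k\Delta)N^d$ pairs.

By Bernstein's inequality, the supremum of a trigonometric polynomial with frequencies in $[N]^d$ is at most twice its maximum on the grid of mesh $1/(8dqN)$. Apply Lemma 1 with these grid points as rows. The sum inside (1) then changes by at most $C2^{-3k/4}\Delta^{1/4}N^{d/2}$, uniformly in $\theta$.

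Reversing all signs preserves this bound, so we can ensure that the minor weight does not increase. Repeat down to $k=1$ and sum the errors. ∎

### 5.2 Seeding the Target Spectrum

A *generator* is a trigonometric polynomial
$$F(z)=\sum_{a\in\Lambda}c_ae(a\cdot z),\qquad z\in\mathbb T^m,$$
with values in $\mathcal D$, where $\Lambda\subset\mathbb Z^m\setminus\{0\}$ is finite and its members are pairwise linearly independent. For $q=2$ we instead require $\Lambda=-\Lambda$, with the pairs $\{a,-a\}$ as the only dependent pairs. In that case $F$ is real and $c_{-a}=\overline{c_a}$.

For $\alpha=(\alpha_1,\dots,\alpha_d)\in(\mathbb T^m)^d$, write
$$a\alpha=(a\cdot\alpha_1,\dots,a\cdot\alpha_d)\in\mathbb T^d.$$
This is the direction of harmonic $a$ in the array $n\mapsto F(\sum_i n_i\alpha_i)$.

For a continuous $p\ge0$ on $(\mathbb T^m)^d$, let $p_a(\theta)$ be the average of $p$ over the fibre $\{\alpha:a\alpha=\theta\}$. This is the continuous density of the image of $p\,d\alpha$. If $a,a'$ are independent, then $\alpha\mapsto(a\alpha,a'\alpha)$ is a surjective homomorphism. Hence $a'\alpha$ is uniformly distributed on $\mathbb T^d$ when $\alpha$ is uniform on any fibre of $a$.

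**Lemma 4** (seed). *For $W\in\mathcal W_q$ and $0<\epsilon<1$, there are a generator $F$ and a positive continuous probability density $p$ such that*
$$V=\sum_{a\in\Lambda}|c_a|^2p_a$$
*is positive and $\|V-W\|_\infty\le\epsilon$.*

*Proof.* Define $g_0=0$ and
$$g_j=g_{j-1}+\tfrac12(1-g_{j-1}^2)\cos2\pi w_j,$$
where each $w_j\in\mathbb T$ is a new variable. Inductively $|g_j|\le1$, and every frequency of $g_j$ has a coordinate equal to $\pm1$. Moreover,
$$\|g_j\|_2^2\ge\|g_{j-1}\|_2^2+\tfrac18\big(1-\|g_{j-1}\|_2^2\big)^2,$$
so $\|g_j\|_2\to1$.

The quantizer $\mathrm{Qu}(t)=e(\lfloor qt\rfloor/q)$ has only frequencies congruent to 1 modulo $q$. Let $\Xi$ be the product of $g_j$ and a Fejér mean of $\mathrm{Qu}(w_0)$. It takes values in $\mathcal D$, and $\|\Xi\|_2$ can be made arbitrarily close to 1.

Choose a positive continuous probability density $p'$ on $(\mathbb T^{j+1})^d$ concentrated near 0. The continuous kernel $\Gamma=\sum_a|\hat\Xi(a)|^2p'_a$ has mass $\|\Xi\|_2^2$, concentrated near 0. We can therefore fix $\Xi$ and $p'$ with $\|W*\Gamma-W\|_\infty\le\epsilon/2$.

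Next, let $X$ be a field with spectral density $W$. Tile a large cube with independent copies of $X|_{[n]^d}$ and extend periodically. By the law of large numbers, the cyclic autocorrelation at a fixed lag $h$ is $\mathbb E[X_h\overline{X_0}]+O(|h|/n)+o(1)$. Thus some periodic array $x$, of period $T$ say, matches any given finite set of correlations as closely as we wish.

Put $B_0(z)=x_{\lfloor Tz\rfloor}$ on $\mathbb T^d$. The integrals of $e(h\cdot\theta)$ against $\sum_k|\hat B_0(k)|^2\delta_{k/T}$ are exactly these cyclic autocorrelations. Let $B$ be a Fejér mean of $B_0$. Let $\beta\in(\mathbb T^d)^d$ have a positive continuous density $p''$ concentrated near $T^{-1}$ times the identity matrix. Then
$$\nu=\sum_k|\hat B(k)|^2\,\mathrm{Law}(k\beta)$$
has mass at most 1 and can be made arbitrarily close to $W\,d\theta$ in the weak topology. The translates of $\Gamma$ form a compact subset of $C(\mathbb T^d)$, so we can arrange $\|\nu*\Gamma-W*\Gamma\|_\infty\le\epsilon/2$.

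Take $F(z,w)=B(z)\Xi(w)$ and $p=p''\otimes p'$. Then $V=\nu*\Gamma$, and $V>0$ because $p>0$ and $F\ne0$. Every frequency of $F$ is a primitive vector, so two dependent frequencies are equal or opposite. Opposite frequencies require $1\equiv-1\pmod q$, that is, $q=2$. ∎

Note that $\int V=\|F\|_2^2\le1$, and that $V$ is even when $q=2$.

### 5.3 Equalizing the Harmonics

A *template* $\tau$ consists of a generator $F_\tau$ with frequency set $\Lambda_\tau$, a continuous weight $p_\tau\ge0$, and a real vector $v_\tau$ with $\lambda_a=|a\cdot v_\tau|>0$ on $\Lambda_\tau$. On a tile of side $\ell$, harmonic $a$ will light a spot of side $\lambda_a\ell$ and brightness $|c_a|^2/\lambda_a^d$.

**Lemma 5** (equalization). *Let $V$ come from Lemma 4, and let $0<\gamma<1/10$. There is a finite family of templates with $\sum_\tau\int p_\tau=1$ such that:*

1. *the load $D=\sum_\tau\sum_{a\in\Lambda_\tau}\lambda_a^d\,p_{\tau,a}$ is at most 1 everywhere;*
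2. *$|c_a|^2/\lambda_a^d\le(1+\gamma)V(a\alpha)$ for $a\in\Lambda_\tau$ and $\alpha\in\operatorname{supp}p_\tau$;*
3. *$\|F_\tau\|_2^2\ge(1-\gamma)\int V$ for every $\tau$.*

*Proof.* Let $F,p$ be the seed, with zero coefficients removed. Fix $v\in\mathbb R^m$ with $a\cdot v\ne0$ on $\Lambda$, and let $\eta>0$ be small. By a partition of unity, write $p=\sum_\tau p^\tau$ and choose points $\alpha_\tau$ such that
$$V(a\alpha)=(1+O(\eta))V(a\alpha_\tau)\qquad(a\in\Lambda,\ \alpha\in\operatorname{supp}p^\tau). \tag{2}$$
Here and below, the constants in $O(\eta)$ are absolute. Fix $\tau$.

*Spreading rates.* We first find $w_1,\dots,w_r\in\mathbb R^m$ with
$$\prod_j|a\cdot w_j|=(1+O(\eta))\,t_a,\qquad t_a=\frac{|c_a|^2}{|a\cdot v|^d\,V(a\alpha_\tau)}. \tag{3}$$
Let $a_1,\dots,a_r$ list $\Lambda$, taking one vector from each opposite pair if $q=2$. In that case $t_{-a}=t_a$. By independence, there are vectors $u_j\perp a_j$ with $a_i\cdot u_j\ne0$ for $i\ne j$. Put
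$$w_j=s^{-1/r}\Big(u_j+\frac{s\,t_{a_j}}{\prod_{i\ne j}|a_j\cdot u_i|}\,\frac{a_j}{|a_j|^2}\Big).$$
As $s\downarrow0$, the product $\prod_i|a_j\cdot w_i|$ tends to $t_{a_j}$. This gives (3).

*The new generator.* Take a window with $\|\zeta\|_2^{2r}\ge1-\eta$. For large $H$, consider the $\mathcal D$-valued function on $\mathbb T^{m+r}$ given by
$$(z,u)\mapsto\prod_j\zeta(u_j)\;F\Big(z+\frac H2\sum_ju_j^2w_j\Big),\qquad u\in[-\tfrac12,\tfrac12]^r.$$
Its squared norm is $\|\zeta\|_2^{2r}\int V$. Its coefficient at $(a,k)$ is $c_a\prod_j\mathrm{Fr}(Ha\cdot w_j,k_j)$.

Keep the frequencies with $|k_j|\le H|a\cdot w_j|/2$ for all $j$. By Lemma 2, this changes each one-variable factor, and hence the function, by $O(1/H)$ uniformly. The truncation is real if $q=2$. Multiply it by $1-\eta$ and call the result $F_\tau$.

For large $H$, the values of $F_\tau$ lie in $\mathcal D$, and $\|F_\tau\|_2^2\ge(1-O(\eta))\int V$. Dependent frequencies $(a,k)$ and $(a',k')$ have dependent first components. They are therefore equal, or opposite with $q=2$. So $F_\tau$ is a generator.

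Put $v_\tau=H^{-r/d}(v,0)$. For large $H$, Lemma 2 and (3) give
$$\sum_k\lambda_{(a,k)}^d\le(1+O(\eta))\frac{|c_a|^2}{V(a\alpha_\tau)},\qquad \frac{|c_{(a,k)}|^2}{\lambda_{(a,k)}^d}\le(1+O(\eta))V(a\alpha_\tau). \tag{4}$$

*The load.* Let $p_\tau=p^\tau\otimes p^0$, where $p^0$ is a continuous probability density supported near 0 in $(\mathbb T^r)^d$. As this support shrinks, the direction of harmonic $(a,k)$ tends to $a\alpha$ and $p_{\tau,(a,k)}$ tends to $p^\tau_a$, both uniformly.

For a small enough support, (2) and (4) give property 2 with factor $1+O(\eta)$. They also give
$$D(\theta)\le\eta+(1+O(\eta))\sum_{\tau,a}\frac{|c_a|^2p^\tau_a(\theta)}{V(\theta)}=1+O(\eta).$$
Finally, shrink all $v_\tau$ by a common factor so that $D\le1$, and take $\eta$ small relative to $\gamma$. ∎

### 5.4 Packing Spots along a Common Wavefront

A *tile* $b$ consists of a template $\tau_b$, a point $\alpha_b\in\operatorname{supp}p_{\tau_b}$, and a cube $Q_b\subset[-\frac12,\frac12]^d$ with centre $s_b$ and side $\ell_b$. Its *spots* are the closed cubes $E_{b,a}\subset\mathbb T^d$ with centre $a\alpha_b$ and side $\lambda_a\ell_b$, for $a\in\Lambda_{\tau_b}$. All cubes are axis-parallel.

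**Lemma 6** (packing). *Take the templates of Lemma 5, an integer $K\ge1$, and $\ell_*>0$. There are finitely many tiles of side at most $\ell_*$ and a smooth $\Psi_0:\mathbb T^d\to\mathbb R$ such that:*

1. *the $Q_b$ have disjoint interiors and $\sum_b\ell_b^d\ge1-2\gamma$;*
2. *all spots are pairwise disjoint;*
3. *$\Psi_0$ is odd, $|\nabla\Psi_0|_\infty\le\frac12$, and $|\nabla\Psi_0(\theta)-s|_\infty\le1/K$ whenever $\theta\in E_{b,a}$ and $s\in Q_b$.*

*Proof.* Divide $[-\frac12,\frac12]^d$ into $K^d$ equal cubes, called panels. Fix an integer $J$, put $\delta=(1-\gamma)/J$, and let $h\to0$ with $1/h$ a multiple of $K$. Let $\Lambda_\tau^+=\Lambda_\tau$ if $q>2$. If $q=2$, let it contain one vector from each opposite pair.

*Step 1: colouring.* Independently for each axis $i$, split $[0,\frac12]$ at the points of a Poisson process of rate $1/h$. Give each piece an independent uniform value among the $K$ possible coordinates of a panel centre. Extend evenly to a function $\sigma_i$ on $\mathbb T$.

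The *colour* of $\theta$ is the panel centre $\sigma(\theta)=(\sigma_1(\theta_1),\dots,\sigma_d(\theta_d))$. It is locally constant away from the hyperplanes determined by the splitting points, which we call cuts.

*Step 2: random rounds.* Put $\omega_0=1$ and
$$\omega_j=\omega_{j-1}\exp(-\delta D/\omega_{j-1}).$$
These functions are continuous. Since $D\le1$, they satisfy $\omega_j\ge1-j\delta\ge\gamma$ for $j\le J$.

Starting from $\Omega_0=\mathbb T^d$, we define free sets $\Omega_j$ and write
$$Z_j^c(\theta)=\frac{K^d}{\omega_j(\theta)}\,\mathbf 1[\theta\in\Omega_j,\ \sigma(\theta)=c].$$
In round $j=1,\dots,J$, put $\ell_j=h^{j+1}$. Conditionally on the past, sample a Poisson process of triples $(\tau,c,\alpha)$ with intensity
$$\delta K^{-d}\ell_j^{-d}\,p_\tau(\alpha)\prod_{a\in\Lambda_\tau^+}Z_{j-1}^c(a\alpha)\,d\alpha. \tag{5}$$
Each triple has volume $\ell_j^d$ and spots of sides $\lambda_a\ell_j$ centred at the points $a\alpha$. Remove all these spots from $\Omega_{j-1}$ to obtain $\Omega_j$. For $q=2$, every $Z_j^c$ is even.

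The intensity is at most $C_0\delta\ell_j^{-d}\,d\alpha$, with $C_0$ independent of $J$ and $h$. This implies the following estimate, uniformly in $\theta$, for each fixed $C$:

(∗) With probability $1-O(h)$, the ball of radius $C\ell_j$ about $\theta$ meets no cut and no boundary of a spot from an earlier round.

Indeed, the expected number of cuts meeting the ball is $O(\ell_j/h)$. For round $i<j$, the expected number of boundaries meeting it is $O(\ell_i^{-d}\ell_i^{d-1}\ell_j)$.

*Step 3: asymptotic independence.* Call a tuple $\theta^1,\dots,\theta^k$ *generic* if all its coordinates are irrational and $\theta^l_i\ne\pm\theta^{l'}_i$ for every axis $i$ and all $l\ne l'$. We claim that, for every generic tuple and all colours,
$$\mathbb E\prod_{l=1}^kZ_j^{c_l}(\theta^l)\to1. \tag{6}$$
For $j=0$, the points fall in different pieces on every axis with probability tending to 1, which gives (6).

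Assume (6) for $j-1$. Given the past, round $j$ misses all the points with probability $e^{-\mathsf m}$, where $\mathsf m$ is the intensity of triples covering at least one of them. Let $\mathsf m_l$ be the sum, over $\tau$, $c$ and $a\in\Lambda_\tau$, of the intensity of triples whose spot $a$ contains $\theta^l$.

We have $\mathsf m=\sum_l\mathsf m_l+o(1)$. To see this, consider two distinct conditions $(l,a)$ and $(l',a')$ on one triple. If $a,a'$ are independent, the two conditions hold together with intensity $O(\ell_j^d)$. If $a'=\pm a$, genericity makes them incompatible for small $h$.

Now put $\theta=\theta^l$. A fibre of $a$ over a point within $O(\ell_j)$ of $\theta$ is a translate, by $O(\ell_j)$, of the fibre over $\theta$. By (∗) and continuity, the $(\tau,c,a)$ term of $\mathsf m_l$ therefore equals
$$\delta K^{-d}\lambda_a^d\,Z_{j-1}^c(\theta)\int_{a\alpha=\theta}p_\tau(\alpha)\prod_{a'\in\Lambda_\tau^+\setminus\{\pm a\}}Z_{j-1}^c(a'\alpha)\,d\alpha \tag{7}$$
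up to an error tending to 0 in mean. Here $d\alpha$ is the normalized measure on the fibre.

For almost every pair $\alpha,\tilde\alpha$ in this fibre, the points $a'\alpha$ and $a'\tilde\alpha$ together form a generic tuple. Each $a'\alpha$ is uniform and $\alpha,\tilde\alpha$ are independent, so it suffices to check that $(a'\pm a'')\cdot\alpha_i\ne0$ almost everywhere for $a'\ne a''$. If $a'\pm a''$ is independent of $a$, this quantity is uniform. Otherwise $a'\pm a''$ is a nonzero rational multiple of $a$, and vanishing would force $\theta_i$ to be rational.

By the induction hypothesis and bounded convergence, the first two moments of the integral in (7) tend to $p_{\tau,a}(\theta)$ and its square. So the integral converges in probability to $p_{\tau,a}(\theta)$. Summing over $\tau,c,a$ gives
$$\mathsf m_l-\mathbf 1[\theta^l\in\Omega_{j-1}]\,\frac{\delta D(\theta^l)}{\omega_{j-1}(\theta^l)}\to0\quad\text{in probability.}$$
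On the event that all the points lie in $\Omega_{j-1}$, the factor $e^{-\mathsf m}$ is thus asymptotic to $\prod_l\omega_j(\theta^l)/\omega_{j-1}(\theta^l)$. This proves (6).

*Step 4: volumes and collisions.* Apply the same two-moment argument to the full integral of (5). It shows that the conditional mean volume of colour $c$ in round $j$ tends in probability to $\delta K^{-d}$. The conditional variance is $O(\ell_j^d)$. Hence the total volume of each colour tends in probability to $(1-\gamma)K^{-d}$.

Discard a triple in any of the following cases.

- One of its spots meets a cut or the boundary of a spot from an earlier round. By (∗), the expected volume lost is $o(1)$.
- Two of its own spots meet. This requires $(a-a')\alpha=O(\ell_j)$ with $a\ne a'$, so the expected loss is $o(1)$.
- One of its spots meets a spot of another triple from the same round. The second factorial moment of a Poisson process bounds the expected loss per round by $\ell_j^d(C_0\delta\ell_j^{-d})^2\,O(\ell_j^d)\le C_1\delta^2$.

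The constant $C_1$ is independent of $J$ and $h$. Choose $J$ with $C_1\delta\le\gamma/8$. For small $h$, Markov's inequality bounds the total loss by $\gamma/2$ with probability at least $\frac12$. Also $\int\sigma_i\to0$ in probability, by (6) for $j=0$.

We can thus fix an outcome in which the survivors have total volume at least $1-2\gamma$, each colour has volume at most $K^{-d}$, and $|\int\sigma_i|\le1/(2K)$ for every $i$. A surviving spot has a free centre and meets no earlier boundary, so it misses all earlier spots. This gives property 2. Each surviving spot also has its triple's colour throughout a neighbourhood.

*Step 5: placement.* Place the survivors of colour $c$ in the panel centred at $c$, largest first. Each side length divides all larger ones and divides $1/K$, so the volume bound guarantees that they fit. This gives property 1.

Smooth $\sigma_i$ with a narrow even probability kernel, leaving $\sigma$ unchanged on all spots, and call the result $\tilde\sigma_i$. Put
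$$\Psi_0(\theta)=\sum_i\int_0^{\theta_i}\Big(\tilde\sigma_i(t)-\int\sigma_i\Big)dt.$$
This function is smooth, periodic and odd. Since $|\sigma_i|\le\frac12-\frac1{2K}$, it has property 3. ∎

### 5.5 Forming the Main Beam

For a large real $M$ and a finitely supported array $y$ on $\mathbb Z^d$, write
$$\hat y(\theta)=M^{-d/2}\sum_ny_ne(-n\cdot\theta).$$

An *$\epsilon$-carrier* is a family $u_M=e(\varphi_M-M\Psi)$, where $\Psi$ and $\varphi_M$ are real functions on $\mathbb T^d$. We require $\Psi$ to be smooth with $|\nabla\Psi|_\infty\le\frac12+\epsilon$, and the $\varphi_M$ to be Lipschitz uniformly in $M$. The carrier is *odd* if $\Psi$ and all $\varphi_M$ are odd.

**Lemma 7** (main beam). *Let $V$ come from Lemma 4, and let $\epsilon,\gamma_0\in(0,\frac12)$. There are a continuous $Y:\mathbb T^d\to[0,1]$ with $|\{Y\le1-\epsilon\}|\le\gamma_0$, an $\epsilon$-carrier $u_M$, and $\mathcal D$-valued arrays $y=y^{(M)}$ supported in $|n|_\infty\le M/2$, such that*
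$$\|\hat y-Y\sqrt V\,u_M\|_\infty\to0\qquad(M\to\infty).$$
*If $q=2$, then $Y$ is even and the carrier is odd.*

*Proof.* Choose $\gamma<1/10$ with $6\gamma\le\gamma_0\epsilon\min V$, and apply Lemma 5. Take a window with $\|\zeta\|_2^{2d}\ge1-\gamma$, and a window $\tilde\zeta$ equal to 1 on its support. Extend both to $\mathbb R^d$ as products. Choose $K$ with $(1+d\|\nabla\tilde\zeta\|_\infty)/K\le\epsilon$.

Apply Lemma 6 with $\ell_*$ so small that every spot has side less than 1 and $(1+\gamma)V(a\alpha_b)\le(1+2\gamma)V$ on $E_{b,a}$. Define
$$y_n=\frac1{\sqrt{1+2\gamma}}\sum_b\zeta\Big(\frac{n/M-s_b}{\ell_b}\Big)F_{\tau_b}\Big(\sum_in_i\alpha_{b,i}+\frac M2\Big|\frac nM-s_b\Big|^2v_{\tau_b}\Big). \tag{8}$$
At most one summand is nonzero, so $y_n\in\mathcal D$.

Fix a spot $E=E_{b,a}$. Put $\nu=a\cdot v_{\tau_b}$, and let $\phi\in[-\frac12,\frac12)^d$ represent $\theta-a\alpha_b$. The contribution of this harmonic to $\hat y$ factors over the axes. By Poisson summation, the factor for axis $i$ is
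$$M^{1/2}\ell_b\sum_{j\in\mathbb Z}e\big(-Ms_{b,i}(\phi_i+j)\big)\,\mathrm{Fr}\big(M\nu\ell_b^2,\,M\ell_b(\phi_i+j)\big).$$
By Lemma 2, the terms $j\ne0$ contribute $O(M^{-3/2})$. Evaluating the term $j=0$ gives, uniformly in $\theta$,
$$\hat y=\frac1{\sqrt{1+2\gamma}}\sum_E\frac{|c_a|}{\lambda_a^{d/2}}\,\zeta_E\;e(\varphi_E-M\Psi_E)+o(1). \tag{9}$$
Here $\varphi_E\in[-\frac12,\frac12]$ is a constant depending on $M$, and
$$\zeta_E=\zeta\Big(\frac{\phi}{\lambda_a\ell_b}\Big),\qquad\Psi_E=\Psi_0(a\alpha_b)+s_b\cdot\phi+\frac{|\phi|^2}{2\nu}.$$

*Amplitude.* Define $Y$ by
$$Y\sqrt V=(1+2\gamma)^{-1/2}\sum_E|c_a|\lambda_a^{-d/2}\zeta_E.$$
The spots are disjoint, so $Y\le1$ by Lemma 5(2). By Lemmas 5(3) and 6(1),
$$\int Y^2V\ge\frac{1-\gamma}{1+2\gamma}\sum_b\ell_b^d\|F_{\tau_b}\|_2^2\ge(1-6\gamma)\int V.$$
Thus $\int(1-Y^2)V\le6\gamma$, which gives $|\{Y\le1-\epsilon\}|\le\gamma_0$.

*Phase.* Define $\tilde\zeta_E$ like $\zeta_E$, and put
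$$\Psi=\Psi_0+\sum_E\tilde\zeta_E(\Psi_E-\Psi_0),\qquad\varphi_M=\sum_E\varphi_E\tilde\zeta_E.$$
On $E$ we have $\nabla\Psi_E=s_b+\phi/\nu\in Q_b$. Lemma 6(3) therefore gives $|\nabla(\Psi_E-\Psi_0)|_\infty\le1/K$ there. The difference vanishes at the centre of $E$, so $|\Psi_E-\Psi_0|\le d\lambda_a\ell_b/K$ on $E$.

The product rule and the choice of $K$ yield $|\nabla\Psi|_\infty\le\frac12+\epsilon$. So $u_M=e(\varphi_M-M\Psi)$ is an $\epsilon$-carrier, and (9) is the required formula.

If $q=2$, the spots come in pairs $\pm E$ with $\Psi_{-E}(-\theta)=-\Psi_E(\theta)$, and we can take $\varphi_{-E}=-\varphi_E$. This gives the stated symmetries. ∎

### 5.6 Addressing the Remaining Holes

The main beam is too weak only on a small set. We replace its relative amplitude $Y$ by a rapidly oscillating function of modulus 1, chosen so that every weight changes only slightly.

**Lemma 8** (hole filling). *For $\epsilon\in(0,\frac12)$ and $A>0$, there is $\gamma_0=\gamma_0(\epsilon,A,d)\in(0,\frac12)$ with the following property. Let $R:\mathbb T^d\to[0,A]$ and $Y:\mathbb T^d\to[0,1]$ be continuous, with $|\{Y\le1-\epsilon\}|\le\gamma_0$. Let $u_M$ be an $\epsilon$-carrier. For all large $M$, some array $f$ supported in $|n|_\infty\le(\frac12+2\epsilon)M$ satisfies*
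$$\max_n|f_n|\le\epsilon,\qquad\big\|\,|YRu_M+\hat f|-R\,\big\|_\infty\le3\epsilon A.$$
*If $R,Y$ are even and the carrier is odd, then $f$ can be taken real.*

*Proof.* Define $\beta\ge0$ by $e^{-\beta^2/2}=\min(1,Y+\epsilon)$. This function is continuous, is at most $\sqrt{2\log(1/\epsilon)}$, and vanishes where $Y\ge1-\epsilon$.

Let $\eta\in(0,1)$ be chosen below, and let $L\in[\eta M,2\eta M]$ be an even integer. For $l\in(\mathbb Z/L\mathbb Z)^d$, put
$$\psi_l(\theta)=\prod_i\cos\big(\tfrac\pi2(L\theta_i-l_i)\big)$$
on the cube $|L\theta-l|_\infty\le1$, and $\psi_l=0$ elsewhere. Then $\sum_l\psi_l^2=1$. For signs $\xi_{j,l}$, define
$$U=\prod_{j=1}^J\prod_l\exp\big(i\xi_{j,l}\beta\psi_l/\sqrt J\big),\qquad U_0=\prod_l\cos^J\big(\beta\psi_l/\sqrt J\big).$$
Since $\log\cos t=-t^2/2+O(t^4)$, we can fix $J=J(\epsilon)$ so that $|U_0-Y|\le2\epsilon$.

Fix an even smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|s|_\infty\le\frac12+\epsilon$ and 0 for $|s|_\infty\ge\frac12+2\epsilon$. Put
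$$g=R(U-U_0),\qquad f_n=\chi(n/M)\,M^{d/2}\int g\,u_M\,e(n\cdot\theta)\,d\theta.$$

*The pattern is correct for all signs.* Write $\chi(s)=\int k(t)e(-s\cdot t)\,dt$ with $k$ a Schwartz function. Then
$$\hat f(\theta)=\int_{\mathbb R^d}k(t)\,(gu_M)(\theta+t/M)\,dt.$$
For fixed $t$, uniformly in $\theta$ and in the signs,
$$u_M(\theta+t/M)=u_M(\theta)\,e(-t\cdot\nabla\Psi(\theta))+o(1),$$
$$|g(\theta+t/M)-g(\theta)|\le C_{\epsilon,d}A\eta|t|+o(1).$$
The second estimate holds because $R$ and $\beta$ are uniformly continuous, each $\psi_l$ is $O(L)$-Lipschitz, and at most $2^d$ of the $\psi_l$ are nonzero at any point.

As $\chi(\nabla\Psi)=1$, dominated convergence gives $\|\hat f-gu_M\|_\infty\le C'_{\epsilon,d}A\eta+o(1)$. Fix $\eta=\eta(\epsilon,d)$ so that this is at most $\epsilon A$ for large $M$. We have
$$YRu_M+gu_M=Ru_M(U+Y-U_0),$$
and $|U|=1$. The pattern bound follows.

*Some signs make the weights small.* Group the pairs $(j,l)$ by $j$ and by $l$ modulo 2. This gives $G=2^dJ$ groups. Let $U_r$ be the product of the factors of $U$ in group $r$, and $C_r$ the product of the corresponding cosines. Within a group, at most one $\psi_l$ is nonzero at each point. Therefore
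$$U-U_0=\sum_{r=1}^GU_1\cdots U_{r-1}(U_r-C_r)C_{r+1}\cdots C_G,$$
$$U_r-C_r=i\sum_{(j,l)\in\text{group }r}\xi_{j,l}\sin\big(\beta\psi_l/\sqrt J\big).$$

Choose the signs one group at a time. Once the earlier groups are fixed, the $r$th term contributes to $f$ a linear function of the signs in group $r$. Its matrix has at most $(4M)^d$ rows, with entries of modulus at most $AM^{d/2}(2/L)^d$.

A column vanishes unless the cube of $\psi_l$ meets the compact set $\{Y\le1-\epsilon\}$. For large $M$, at most $2\gamma_0L^d$ cubes do so. Applying Lemma 1 to each group gives
$$\max_n|f_n|\le C_d\,JA\,\eta^{-d}\gamma_0^{1/4}.$$
This is at most $\epsilon$ when $\gamma_0$ is small enough.

*The real case.* Impose $\xi_{j,-l}=-\xi_{j,l}$, which merges pairs of columns within each group. Omit the $2^d$ indices with $l=-l$ from $U$ and from the $C_r$, leaving $U_0$ unchanged. Then $(gu_M)(-\theta)=\overline{(gu_M)(\theta)}$, so $f$ is real.

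The telescoping identity now has the extra term $\prod_rC_r-U_0$. It is bounded by 2 and supported on $2^d$ cubes, so it contributes $O(M^{-d/2})$ to each $f_n$. The other estimates change only in their constants. ∎

## 6 Performance Guarantees of MOSAIC

### 6.1 Synthesizable Patterns

**Theorem 1.** *Let $d\ge1$, let $q\ge2$ be even, and let $W:\mathbb T^d\to[0,\infty)$ be continuous. The following are equivalent.*

*(a) There are codewords $x_N\in\mathcal A^{[N]^d}$ with $\|P_{x_N}-W\|_\infty\to0$ as $N\to\infty$ through all integers.*

*(b) The mean patterns of some policies, with sizes tending to infinity, converge weakly to $W$.*

*(c) $W$ is the spectral density of a stationary $\mathcal A$-valued field, that is, $W\in\mathcal W_q$.*

*(d) For every $n$, the matrix $\big(\int W(\theta)e((r-r')\cdot\theta)\,d\theta\big)_{r,r'\in[n]^d}$ is a convex combination of matrices $xx^*$ with $x\in\mathcal A^{[n]^d}$.*

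*Proof.* Clearly (a) implies (b). Restricting the field to $[n]^d$ shows that (c) implies (d). The combination in (d) is a policy whose mean pattern is the $n$th Fejér mean of $W$, so (d) implies (b).

Assume (b). Draw a codeword from a policy $\pi$ of size $N$, extend it periodically, and shift it uniformly. The resulting stationary field has correlation $\int\bar P_\pi\,e(h\cdot\theta)\,d\theta+O(|h|/N)$ at lag $h$. Since $\mathcal M_q$ is weakly closed, (c) follows.

Finally, assume (c). Fix $\epsilon\in(0,\frac12)$ and put $A=1+\max\sqrt W$. Lemma 4 gives $V$ with $\|V-W\|_\infty\le\epsilon^2$. Hence $R=\sqrt V$ is at most $A$ and is within $\epsilon$ of $\sqrt W$.

Take $\gamma_0$ from Lemma 8, then $Y$, $u_M$ and $y$ from Lemma 7, and then $f$ from Lemma 8. For large $N$, put $M=N/(1+5\epsilon)$. The support of $y+f$ then lies in a translate of $[N]^d$, and translation does not change a pattern.

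If $q\ge4$, the set $\mathcal D$ contains the disc of radius $\frac12$. If $q=2$, the array $f$ is real. In both cases $f_n\in2\epsilon\mathcal D$, so $y'=(y+f)/(1+2\epsilon)$ is $\mathcal D$-valued. For all large $N$,
$$\sqrt{P_{y'}}=\frac{(M/N)^{d/2}}{1+2\epsilon}\,|\hat y+\hat f|=\sqrt W+O_d(\epsilon A)$$
uniformly. Since $\int W=1$, we have $1-\int P_{y'}=O_d(\epsilon A^2)$. Lemma 3 now gives a codeword $x$ with
$$\|\sqrt{P_x}-\sqrt W\|_\infty\le C_{d,q}A\epsilon^{1/4}.$$
As $\epsilon$ was arbitrary, (a) follows. ∎

The theorem of [15] is the case $d=1$, $q=2$, $W\equiv1$, which corresponds to independent signs. Theorem 1 gives the same conclusion for every stationary field with a continuous spectral density, including nonseparable planar ones. It also shows that no other continuous target is possible.

### 6.2 Interference-Constrained Coverage

Let $\mathcal S\subset\mathbb T^d$ be a nonempty service zone, $\mathcal I\subset\mathbb T^d$ a protected zone, and $\rho$ an interference cap. Define
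$$G_N=\sup\Big\{\inf_{\mathcal S}P_x:\ x\in\mathcal A^{[N]^d},\ P_x\le\rho\text{ on }\mathcal I\Big\}.$$
Define $\bar G_N$ in the same way over mean patterns of policies of size $N$. Define $G^*$, possibly infinite, in the same way over $W\in\mathcal W_q$.

**Corollary 1.** *Suppose that $\mathcal I$ is empty, or that some policy $\pi_0$ has $\sup_{\mathcal I}\bar P_{\pi_0}<\rho$. Then $G_N\le\bar G_N\le G^*$ for every $N$, and $G_N\to G^*$.*

*Proof.* Given a policy $\pi$, tile $\mathbb Z^d$ with independent draws from it. Multiply each block by an independent uniform sign, and shift the tiling uniformly. This stationary field has spectral density $\bar P_\pi$. Hence $\bar P_\pi\in\mathcal W_q$, and the inequalities follow.

If $\mathcal I$ is empty, the limit follows directly from Theorem 1. Otherwise, let $W\in\mathcal W_q$ be feasible and let $0<t<1$. The pattern $(1-t)W+t\bar P_{\pi_0}$ lies in $\mathcal W_q$ and meets the cap with positive slack. Theorem 1 gives $\liminf G_N\ge(1-t)\inf_{\mathcal S}W$. Let $t\to0$ and optimize over $W$. ∎

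Thus enforcing the cap in every slot has no asymptotic cost. The limiting design problem maximizes a concave function over a convex set.

## 7 Comparison with Classical Methods

### 7.1 The Cost of Quantization

The classical efficiency of a quantized pencil beam is $\eta_q=(\frac q\pi\sin\frac\pi q)^2$ [8]. For two bits it equals $8/\pi^2$, a loss of about 0.9 dB. The same constant governs the worst direction of an arbitrary zone.

**Corollary 2.** *Let $\mathcal I$ be empty. For every compact $\mathcal S$ of positive measure,*
$$\eta_q\le|\mathcal S|\lim_NG_N\le1.$$
*The constant $\eta_q$ cannot be increased, and $\mathcal S=\mathbb T^d$ attains the upper bound.*

*Proof.* The upper bound follows from $\int P_x=1$. Independent uniform phases have spectral density 1, so Theorem 1 gives equality for $\mathbb T^d$.

Let $\Theta$ have a continuous density $w$, and let $\Phi$ be independent and uniform on $\mathbb T$. For $l\equiv1\pmod q$, the $l$th Fourier coefficient of $\mathrm{Qu}$ has squared modulus $\eta_q/l^2$. The stationary field $\mathrm{Qu}(n\cdot\Theta+\Phi)$ therefore has spectral density
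$$\sum_{l\equiv1\ (\mathrm{mod}\ q)}\frac{\eta_q}{l^2}\,w_l\ \ge\ \eta_q\,w,$$
where $w_l$ is the density of $l\Theta$. Each $w_l$ is continuous and at most $\max w$, so the sum is continuous. We can choose $w\ge(1-\epsilon)/|\mathcal S|$ on $\mathcal S$, and the lower bound follows.

For sharpness, let cubes shrink to a point $\theta_0$ with an irrational coordinate. Suppose all of them had efficiency at least $\eta$. A weak limit of nearly optimal patterns would then be a measure $\mu\in\mathcal M_q$ with $\mu(\{\theta_0\})\ge\eta$.

By equidistribution, uniformly over codewords,
$$\Big|N^{-d}\sum_nx_ne(-n\cdot\theta_0)\Big|\le\sup_\psi N^{-d}\sum_n\max_{a\in\mathcal A}\operatorname{Re}\big(a\,e(\psi-n\cdot\theta_0)\big)\to\frac q\pi\sin\frac\pi q.$$
For a field with spectral measure $\mu$, the mean square of the left side tends to $\mu(\{\theta_0\})$. Hence $\eta\le\eta_q$. ∎

### 7.2 Phase Sampling

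The method of [1, 3] assigns a phase to each sample $\sqrt{W(k/N)}$, $k\in[N]^d$, and applies the unitary inverse discrete Fourier transform. Let $\mathrm{MSE}_N$ be the smallest mean-square distance, over all phase assignments, between the resulting weights and a codeword.

**Corollary 3.** *For continuous $W\ge0$, we have $\mathrm{MSE}_N\to0$ if and only if $W\in\mathcal W_q$.*

*Proof.* By Parseval's identity,
$$\mathrm{MSE}_N=\min_xN^{-d}\sum_k\big(\sqrt{P_x(k/N)}-\sqrt{W(k/N)}\big)^2.$$
Sufficiency follows from Theorem 1. Conversely, the measure $N^{-d}\sum_kP_x(k/N)\delta_{k/N}$ belongs to $\mathcal M_q$, as the spectrum of the randomly shifted periodic extension of $x$. If $\mathrm{MSE}_N\to0$, these measures for the minimizing codewords converge weakly to $W\,d\theta$. ∎

Corollary 3 concerns the global optimum. It does not assert that gradient descent finds it.

## 8 Conclusions and Future Work

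In the ideal far-field model with an even phase alphabet, the continuous patterns that a large RIS can synthesize are exactly the spectral densities of stationary fields over that alphabet. For such targets, ripple and holes can be removed entirely in the limit, and one codeword can reproduce the mean pattern of any fixed policy.

The construction is an existence proof. It gives no useful size estimate and no guarantee for the $9\times9$ surface of [1], and condition (d) is an infinite family of finite tests. Convergence rates, beams that narrow with $N$, and elements with phase-dependent amplitude or mutual coupling are left for future work.
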